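\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\pt}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\barf}{\bar f}
\newcommand{\BE}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\tb}{\theta^\bullet}

\title{Convergence of Q-Learning\\ Through Design of the Training Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyn showed that Q-learning with linear function approximation has bounded
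parameter estimates when trained with a tamed Gibbs policy, and that the
associated projected Bellman equation has a solution. This paper shows that the
same recursion can be made to \emph{converge} to a solution of the same equation,
by changing only the selection of actions. The discount factor is arbitrary, and
the Q-function need not lie in or near the span of the basis. There are two main
results.

\head{1.} The mean flow is treated as a control system whose input is the training
policy. Under the assumptions of the stability theorem, one solution of the
projected Bellman equation can be reached from every initial condition, up to an
arbitrarily small error in velocity. The proof is topological.

\head{2.} A model-free training policy is constructed for which the estimates
converge with probability one, at rate $O(\sqrt{\alpha_n}\log n)$ with $\alpha_n$
the step-size. The policy approaches the tamed Gibbs policy at the same rate. This
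holds for almost every cost function, subject to a rank condition that is
satisfied by almost every basis of dimension at most $|\X|(|\U|-1)/3$. The rank
condition can be dropped if an arbitrarily small and vanishing bonus is added to
the cost.
\end{abstract}

\section{Introduction}

Consider a Markov decision process with finite state space $\X$, finite action
space $\U$, controlled transition matrix $P_u(x,x')$, cost function $c$ on
$\Z=\X\times\U$, and discount factor $\gamma\in(0,1)$. Its Q-function solves
\[
Q^\star(x,u)=c(x,u)+\gamma\sum_{x'}P_u(x,x')\uQ^\star(x'),
\]
where $\uQ(x)=\min_uQ(x,u)$ for any function $Q$ on $\Z$. Given a basis
$\psi\colon\Z\to\R^d$, Q-learning \cite{watday92} seeks an approximation
$Q^\theta=\theta\tr\psi$ using the recursion
\begin{equation}\label{e:Q}
\theta_{n+1}=\theta_n+\alpha_{n+1}
\bigl[c(X_n,U_n)+\gamma\uQ^{\theta_n}(X_{n+1})-Q^{\theta_n}(X_n,U_n)\bigr]\psi(X_n,U_n).
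\end{equation}
We take $\alpha_n=gn^{-\rho}$ with $g>0$ and $0<\rho\le1$.

Suppose that $U_n$ is drawn from a randomized policy $\phi^{\theta_n}$. The goal is
then to solve the \emph{projected Bellman equation}
\begin{equation}\label{e:PBE}
0=\barf(\theta):=\E\Bigl[\bigl\{c(X_0,U_0)+\gamma\uQ^\theta(X_1)-Q^\theta(X_0,U_0)\bigr\}\psi(X_0,U_0)\Bigr],
\end{equation}
with the expectation taken for the stationary process controlled by $\phi^\theta$.

Meyn \cite[Thm.~6.1]{mey23} introduced the \emph{tamed Gibbs policy}, recalled in
\eqref{e:Gibbs} below. He proved that if its inverse temperature is large, and its
exploration probability satisfies
\[
\varepsilon<\varepsilon_\gamma:=\frac{(1-\gamma)^2}{(1-\gamma)^2+\gamma^2},
\]
then $\limsup_n\|\theta_n\|$ is almost surely bounded by a constant, and
\eqref{e:PBE} has a solution. Convergence was left open.

The training policy is what makes \eqref{e:Q} stable in that theorem. We show that
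it can also make \eqref{e:Q} convergent. No matrix gain, projection of parameters,
target network or regularizer is introduced.

\subsection{A few caveats}

\head{1.} The policy constructed here has memory, and agrees with the tamed Gibbs
policy only in the limit. We do not claim that the tamed Gibbs policy alone gives
convergence.

\head{2.} The policy includes a random search. The search ends with probability
one, but we give no bound on its length, and we do not propose it as an efficient
method. The rate of convergence is asymptotic.

\head{3.} If \eqref{e:PBE} has several solutions then the limit may be random. No
bound is given on its distance from $Q^\star$.

\head{4.} The policy influences the mean flow through the Bellman error. For this
reason, the null set of costs excluded in Thm.~\ref{t:main} contains those for
which $Q^\star$ lies in the span of the basis.

\subsection{Earlier work}

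With training that does not depend on the parameter, \eqref{e:Q} may diverge
\cite{bai95}, and \eqref{e:PBE} may have no solution \cite{farroy00,mehmey26}.
Convergence is known under conditions that tie together the model, the basis and
the training policy. Examples are the covariance inequalities of
\cite{melmeyrib08,che22}, diagonal dominance \cite{limlee25}, and a bound on a
joint spectral radius \cite{leelim26}.

The stability theorem of \cite{mey23,mey24} needs no condition of this kind. Liu,
Xie and Zhang \cite{liu25,liu26} strengthened it with mean-square, almost sure and
high-probability rates. All of these are rates of convergence to a bounded set.
Mehta and Meyn \cite{mehmey26} showed that \eqref{e:PBE} can have two solutions
under the tamed Gibbs policy, even when the basis spans $Q^\star$. The behavior
under $\varepsilon$-greedy training is examined in \cite{goptho22}.

Other approaches alter the recursion. Regularization \cite{limlee24} changes the
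equation that is solved, and gradient methods \cite{mae10} find stationary points
of a loss. The theory of Zap Q-learning \cite{che20} requires global conditions on
the vector field that have not been verified for a general basis. Closer to our
viewpoint are \cite{kol11,rod23}, where samples are reweighted to obtain a
contraction for evaluation of a target policy.

Several tools are borrowed. The estimate behind Lemma~\ref{t:sync} is the one used
in \cite{melmeyrib08,che22}; we choose a policy that enforces their hypothesis in
one direction at a time. The paths in Section~\ref{s:traps} are a version of the
controlled chains of \cite{colkli00}. It is known that invariant sets intersect if
pairs of trajectories can be brought together \cite{new14}, and that a continuous
steering law forces a state space to be contractible \cite{abdgeo24}. We stabilize
an unknown equilibrium with a washout filter \cite{has04}, as has been done for
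learning in games \cite{toosha23}. Trying controllers until one survives a test is
an idea from adaptive control \cite{mar85} and game theory \cite{fosyou03}.

\subsection{Overview}

Notation is collected in Section~\ref{s:prelim}. The new results follow in two
steps.

\head{1.} Section~\ref{s:traps} concerns the mean flow. Thm.~\ref{t:reach}
strengthens the existence part of \cite[Thm.~6.1]{mey23}, with no added
assumption: there is a solution to \eqref{e:PBE} that is accessible from
everywhere.

\head{2.} Section~\ref{s:conv} contains the training policy and the main result,
Thm.~\ref{t:main}, which strengthens boundedness to convergence. Its proof is
completed in the Appendix.

\section{Training Policies and the Mean Flow}\label{s:prelim}

\subsection{Policies with exploration}

Fix $\varepsilon\in(0,1)$ and a pmf $\nu$ on $\U$. Let $\Pi$ be the compact convex
set of randomized stationary policies satisfying
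\[
\phi(u\mid x)\ge\varepsilon\nu(u),\qquad (x,u)\in\Z .
\]
Let $\Pi^\circ$ be the subset on which each inequality is strict. A \emph{training
policy} is a sequence $\phi_n\in\Pi$, adapted to the history $\mathcal F_n$ up to
and including $X_n$, with $U_n$ drawn from $\phi_n(\,\cdot\mid X_n)$. Thus an
exploratory action is taken with probability $\varepsilon$ at every step.

For $\phi\in\Pi$, denote by $P_\phi$ the transition matrix on $\X$ and by
$\pi_\phi$ the invariant pmf on $\Z$, and set
$R_\phi=\sum_z\pi_\phi(z)\psi(z)\psi(z)\tr$. The policy $\phi(u\mid x)\equiv\nu(u)$
is also denoted $\nu$. The following assumption from \cite{mey23} is in force
throughout.

\head{A0} $P_\nu$ is uni-chain, and $R_\nu$ is positive definite.
\smallbreak

A state that cannot be reached from the recurrent class of $P_\nu$ by any input is
visited finitely often under any training policy. Nothing below depends on a
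finite initial segment of the run, so we delete such states from $\X$.

Differences of invariant pmfs lie in the linear space
\[
\M=\Bigl\{m\in\R^\Z:\ \sum_zm(z)=0,\ \
\sum_um(x',u)=\sum_{x,u}m(x,u)P_u(x,x')\ \text{for each }x'\Bigr\}.
\]

\begin{lemma}\label{t:pi}
\pt{(i)} $P_\phi$ is uni-chain for each $\phi\in\Pi$, and $\pi_\phi$ is smooth in
$\phi$. There is $\delta_\psi>0$ such that $R_\phi\ge\delta_\psi I$ for all
$\phi\in\Pi$.
\pt{(ii)} The map $\phi\mapsto\pi_\phi$ is a diffeomorphism from $\Pi^\circ$ onto a
relatively open subset of $\pi_\nu+\M$. In particular, $\dim\M=|\X|(|\U|-1)$.
\end{lemma}

\begin{proof}
Each transition that is possible under $\nu$ is possible under $\phi$. Hence
$P_\phi$ is uni-chain and the support of $\pi_\phi$ contains that of $\pi_\nu$,
giving $R_\phi>0$. The marginal of $\pi_\phi$ on $\X$ is
$\mu_\phi=\mu_0(I-P_\phi+\mathbf1\mu_0)^{-1}$, for any fixed pmf $\mu_0$. This is
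smooth in $\phi$, and (i) follows by compactness.

For $\phi\in\Pi^\circ$ the matrix $P_\phi$ is irreducible. The image of $\Pi^\circ$
is therefore the set of $\pi\in\pi_\nu+\M$ satisfying
$\pi(x,u)>\varepsilon\nu(u)\sum_{u'}\pi(x,u')$ for all $x,u$. The inverse map is
$\phi(u\mid x)=\pi(x,u)/\sum_{u'}\pi(x,u')$.
\end{proof}

\head{Tamed Gibbs policy} Let $\kappa_\theta$ be a positive $C^1$ function of
$\theta$, equal to $\kappa_0/\|\theta\|$ for $\|\theta\|\ge1$. From now on,
\begin{equation}\label{e:Gibbs}
\phi^\theta(u\mid x)=\varepsilon\nu(u)+(1-\varepsilon)
\frac{\exp(-\kappa_\theta Q^\theta(x,u))}{\sum_{u'}\exp(-\kappa_\theta Q^\theta(x,u'))},
\end{equation}
and a \emph{root} is a solution to \eqref{e:PBE} for this policy. The parameters
are assumed to satisfy
\begin{equation}\label{e:par}
0<\varepsilon<1-\gamma^2,\qquad
\kappa_0\ge\frac{2\log|\U|}{\eta\sqrt{\delta_\psi}},\qquad
\text{where}\quad\eta=1-\frac{\gamma}{\sqrt{1-\varepsilon}} .
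\end{equation}
These conditions do not involve $c$. They cover every exploration probability
allowed in \cite{mey23}, since $\varepsilon_\gamma<1-\gamma^2$.

\subsection{The mean flow as a control system}

Denote the Bellman error by
\[
\BE(x,u;\theta)=c(x,u)+\gamma\sum_{x'}P_u(x,x')\uQ^\theta(x')-Q^\theta(x,u),
\]
and let $H(\theta)$ be the $d\times|\Z|$ matrix with columns
$\psi(z)\BE(z;\theta)$. The mean update in \eqref{e:Q} under a policy $\phi$ is
\[
f(\theta,\phi)=H(\theta)\pi_\phi,\qquad\text{so that}\quad
\barf(\theta)=f(\theta,\phi^\theta).
\]
By Lemma~\ref{t:pi} there is a constant $L$ such that
\begin{equation}\label{e:Lip}
\|f(\theta,\phi)-f(\theta',\phi')\|\le L\|\theta-\theta'\|+L(1+\|\theta\|)\|\phi-\phi'\|.
\end{equation}
The \emph{mean flow} is the ODE $\ddt\vartheta_t=\barf(\vartheta_t)$. It is obtained
from one particular feedback law for the control system
\begin{equation}\label{e:control}
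\ddt\vartheta_t=f(\vartheta_t,\phi_t).
\end{equation}
The next lemma is a version of the drift inequality of \cite{mey23}. A proof under
\eqref{e:par} is given in Section~\ref{s:drift}.

\begin{lemma}\label{t:drift}
There is a constant $C$ such that
$\|\phi^\theta-\phi^{\theta'}\|\le C\|\theta-\theta'\|/(1+\|\theta\|)$ for all
$\theta,\theta'$. The vector field $\barf$ is globally Lipschitz continuous, and
\[
\theta\tr\barf(\theta)\le-\beta\|\theta\|^2\quad\text{for }\|\theta\|\ge b_0,
\qquad\text{where}\quad
\beta=\frac{\eta\delta_\psi}4,\quad
b_0=\max\Bigl(1,\frac{4\|c\|_\infty}{\eta\sqrt{\delta_\psi}}\Bigr).
\]
Consequently, the mean flow satisfies
$\|\vartheta_t\|\le\max(b_0,e^{-\beta t}\|\vartheta_0\|)$.
\end{lemma}

We will twice use the entropy bound of \cite[Lemma~A.5]{mey23}: if $k>0$,
$E\colon\U\to\R$, and $p$ is the pmf proportional to $\exp(-kE)$, then
\begin{equation}\label{e:soft}
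\min_uE(u)\le\sum_up(u)E(u)\le\min_uE(u)+k^{-1}\log|\U| .
\end{equation}

\section{Traps}\label{s:traps}

A change of policy may have only a weak effect on \eqref{e:control}. One might
then fear that the state is confined, whatever the input, to a region that
contains no root, such as a tube around a limit cycle. We show here that this
cannot happen.

For $\lambda>0$, let $\Pi_\lambda\subset\Pi^\circ$ be the compact set of policies
with $\phi(u\mid x)\ge\varepsilon\nu(u)+\lambda$. Since $\kappa_\theta\theta$ is
bounded, we can fix $\lambda$ so small that
\[
\phi^\theta\in\Pi_\lambda\ \text{for all }\theta,\qquad\text{and}\qquad
p_\lambda:=1-\varepsilon-\lambda|\U|>\gamma^2 .
\]
In this section a \emph{trajectory} is a solution to \eqref{e:control} with a
piecewise continuous input taking values in $\Pi_\lambda$. Solutions of the mean
flow are trajectories. A \emph{$\delta$-path} is a continuous, piecewise $C^1$
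curve $\{y_t:0\le t\le T\}$, with $T>0$, such that for some input of the same kind,
\[
\sup_t\bigl\|\ddt y_t-f(y_t,\phi_t)\bigr\|<\delta .
\]

\begin{theorem}\label{t:reach}
Suppose that (A0) and \eqref{e:par} hold. Then there is a root $\tb$ with the
following property: for every $\theta\in\R^d$ and every $\delta>0$, there is a
$\delta$-path from $\theta$ to $\tb$.
\end{theorem}

The proof begins with the fact that two trajectories can be brought together by a
common input. The input favors the actions on which the two Q-functions disagree
the most. It will be essential that it depends continuously on the pair.

\begin{lemma}\label{t:sync}
There is $\beta_1>0$ such that the following holds. For each $r>0$ there is a
smooth map $v\mapsto\hat\phi^v$ from $\R^d$ to $\Pi_\lambda$, for which the
solutions of
\begin{equation}\label{e:pair}
\ddt\vartheta_t=f(\vartheta_t,\hat\phi^{v_t}),\qquad
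\ddt\vartheta'_t=f(\vartheta'_t,\hat\phi^{v_t}),\qquad
v_t=\vartheta_t-\vartheta'_t,
\end{equation}
exist for all $t\ge0$, are jointly continuous in time and initial condition, and
satisfy $\|v_t\|\le\max(r,e^{-\beta_1t}\|v_0\|)$.
\end{lemma}

\begin{proof}
With $k>0$ to be chosen, set
\[
\hat\phi^v(u\mid x)=\varepsilon\nu(u)+\lambda+
p_\lambda\frac{\exp(kQ^v(x,u)^2)}{\sum_{u'}\exp(kQ^v(x,u')^2)} .
\]
The vector field in \eqref{e:pair} is locally Lipschitz with linear growth, which
gives existence and continuity.

Let $v=\theta-\theta'$ and $M(x)=\max_uQ^v(x,u)^2$, so that
$(\uQ^\theta-\uQ^{\theta'})^2\le M$. Take expectations in steady state under
$\hat\phi^v$, and put $q^2=\E[Q^v(X_0,U_0)^2]$. We have $q^2\ge\delta_\psi\|v\|^2$.
From \eqref{e:soft} we also have
$q^2\ge p_\lambda(\E[M(X_0)]-k^{-1}\log|\U|)$. Since $X_0$ and $X_1$ have the same
distribution,
\begin{align*}
v\tr\bigl[f(\theta,\hat\phi^v)-f(\theta',\hat\phi^v)\bigr]
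&=\gamma\,\E\bigl[Q^v(X_0,U_0)\{\uQ^\theta(X_1)-\uQ^{\theta'}(X_1)\}\bigr]-q^2\\
&\le\tfrac12\gamma^2\E[M(X_0)]-\tfrac12q^2\\
&\le-2\beta_1\|v\|^2+(2k)^{-1}\log|\U|,
\end{align*}
with $\beta_1=\frac14(1-\gamma^2/p_\lambda)\delta_\psi$. For large $k$ the last
line is at most $-\beta_1\|v\|^2$ whenever $\|v\|\ge r$.
\end{proof}

A non-empty open set $O\subset\R^d$ is called a \emph{trap} if it has the following
property.

\head{(T)} For each $T>0$ there is $r(T)>0$ such that $O$ contains the closed ball
of radius $r(T)$ around $\vartheta_t$, for every trajectory starting in $O$ and
every $t\ge T$.
\smallbreak

In particular, no trajectory can leave a trap.

\begin{proposition}\label{t:trap}
Every trap contains a root.
\end{proposition}

\begin{proof}
Let $O$ be a trap, and let $S_t$ be the time-$t$ map of the mean flow.

\head{1.} \emph{Each compact set $D\subset O$ can be deformed to a point within
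$O$.} Fix $\theta^\circ\in O$, and apply Lemma~\ref{t:sync} with $r=r(1)$. For
$\theta\in D$, let $(\vartheta_t(\theta),\vartheta'_t(\theta))$ solve
\eqref{e:pair} from the initial condition $(\theta,\theta^\circ)$. Both components
are trajectories, so both remain in $O$. Choose $T\ge1$ so that
$\|\vartheta_T(\theta)-\vartheta'_T(\theta)\|\le r$ for all $\theta\in D$.

Now move $\theta$ along the first trajectory to $\vartheta_T(\theta)$, then along a
line segment to $\vartheta'_T(\theta)$, and then backward along the second
trajectory to $\theta^\circ$. The segment lies in $O$ by (T). The whole path is
continuous in $\theta$, so this is the desired homotopy.

\head{2.} \emph{Let $W=O\cap\{\|\theta\|<b_0+1\}$. Each continuous map $\sigma$ from
a sphere into $W$ extends to a continuous map from the ball into $W$.} By
Lemma~\ref{t:drift}, $S_t(W)\subset W$, and $S_t$ carries any compact subset of $O$
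into $W$ when $t$ is large. In particular $W$ is not empty. Step~1 gives a homotopy
in $O$ from $\sigma$ to a constant, and its image is compact. Composing with $S_t$
for large $t$ shows that $S_t\circ\sigma$ is homotopic to a constant in $W$. The
flow itself is a homotopy in $W$ from $\sigma$ to $S_t\circ\sigma$. Hence $\sigma$
is homotopic to a constant in $W$, which is equivalent to the claim.

\head{3.} \emph{For each $t>0$, the map $S_t$ has a fixed point in $W$.} Let $D_t$
be the closure of $S_t(W)$. It is a compact subset of $W$, by (T) and
Lemma~\ref{t:drift}. Take a closed cube $Y\supset W$. Subdivide it into closed
cubes so small that the union $Y_0$ of those meeting $D_t$ lies in $W$.

The inclusion of $Y_0$ in $W$ extends to a continuous map $h\colon Y\to W$. To see
this, send the vertices outside $Y_0$ to any point of $W$, and then use Step~2 to
extend over the remaining faces in order of increasing dimension. Brouwer's theorem
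provides $\theta\in Y$ with $\theta=S_t(h(\theta))$. This point lies in
$D_t\subset Y_0$. Hence $h(\theta)=\theta$, and $S_t(\theta)=\theta$.

\head{4.} Let $\theta^j\in W$ be a fixed point of $S_{1/j}$, for $j\ge1$. It is also
fixed by $S_1$, so it lies in the compact set $D_1\subset O$. Since
$j\int_0^{1/j}\barf(S_t(\theta^j))\,dt=0$, any limit point of $\{\theta^j\}$ is a
root.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:reach}]
Any two traps intersect. Indeed, start the components of \eqref{e:pair} in the two
traps, with $r=r(1)$ taken from the first. For large $t$ the second component lies
in both. The intersection is then a trap.

The set of roots is compact, by Lemma~\ref{t:drift}. A root in a trap $O$ is a
constant trajectory, so its distance from the complement of $O$ is at least $r(1)$.
The roots in $O$ therefore form a compact set. These compact sets have the finite
intersection property, by Prop.~\ref{t:trap}. Hence some root $\tb$ lies in every
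trap.

It remains to show that the set $O$ of endpoints of $\delta$-paths from $\theta$ is
a trap. On adding $(t/T)w$ to a curve on $[0,T]$, the endpoint moves by $w$, and
the error in velocity changes by at most $(L+1/T)\|w\|$. Applied to a
$\delta$-path, this shows that $O$ is open. Next take a trajectory of duration at
least $T$ that starts in $O$. Perturb it in this way, and append it to a
$\delta$-path ending at its initial point. This gives (T) with
$r(T)=\frac12\delta/(L+1/T)$.
\end{proof}

\section{Convergence with Optimism}\label{s:conv}

Thm.~\ref{t:reach} suggests that we steer the estimates to $\tb$ and keep them
there. The difficulties are that the route is unknown, $\tb$ is unknown, and $\tb$
may be unstable for the mean flow. The first is resolved by search, and the other
two by feedback.

\subsection{Recover, steer, hold}

Denote
\[
\tau_n=\sum_{j=1}^n\alpha_j,\qquad\ell_n=\sqrt{\alpha_n}\,\log n,\qquad
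\mathcal T=\Bigl\{\Delta\in\R^\Z:\sum_u\Delta(x,u)=0\text{ for each }x\Bigr\}.
\]
A rule is used \emph{for duration $t$} from index $s$ if it is used for
$s\le n<s'$, where $s'$ is the first index with $\tau_{s'}-\tau_s\ge t$.

An \emph{itinerary} is a list $(\chi_1,t_1),\dots,(\chi_N,t_N)$ with $\chi_i\in\Pi$
and $t_i>0$. A \emph{gain} is a pair $(K,G)$, where $K\colon\R^d\to\mathcal T$ is
linear and $G$ is a $d\times d$ matrix. Fix a countable set of itineraries that is
dense for each $N$, and a countable dense set of gains. A \emph{plan} consists of
one element from each set. Fix a pmf giving positive mass to every plan, and a cap
$B\in(0,\infty]$.

The \emph{supervised policy} runs in stages. Each stage has three steps, and a new
stage begins as soon as the previous one ends.

\head{1. Recover.} From the current index $s$, use $\phi_n=\phi^{\theta_n}$ for
duration $1+\|\theta_s\|$.

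\head{2. Steer.} Draw a plan, independently of the past. Use $\chi_1,\dots,\chi_N$
in turn, for durations $t_1,\dots,t_N$. End the stage if $\|\theta_n\|>B$ at any
point in this step.

\head{3. Hold.} With $s$ now the first index of this step, set $a_s=\theta_s$ and
\begin{equation}\label{e:hold}
\phi_n=\operatorname{Proj}_\Pi\bigl[\phi^{\theta_n}+K(a_n-\theta_n)\bigr],\qquad
a_{n+1}=a_n+\alpha_{n+1}G(a_n-\theta_n),
\end{equation}
where the projection is Euclidean. End the stage at the first index for which one
of the following tests fails:
\begin{equation}\label{e:test}
\|\theta_n\|\le B,\qquad\|\theta_n-\theta_s\|\le1,\qquad
\|a_n-\theta_n\|\le e^{-(\tau_n-\tau_s)/g}+\ell_n .
\end{equation}

The policy makes no use of $P$ or $c$, and does not estimate them. The parameter
$\theta_n$ is never reset: it follows \eqref{e:Q} at every step.

\subsection{Convergence with linear function approximation}

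Two assumptions enter the analysis. The first asks that a change of policy can
push the mean flow in any direction, however weakly.

\head{A1} There is $\delta_0>0$ such that for each $\theta,e\in\R^d$, the equation
$H(\theta)m=e$ has a solution $m\in\M$ with $\|m\|\le\|e\|/\delta_0$.

\head{A2} In a neighborhood of each root, $\uQ^\theta$ is linear in $\theta$. The
Jacobian of $\barf$ is invertible at each root.
\smallbreak

Both are typical when the basis is small compared with the model. The basis is
called \emph{coarse} if
\begin{equation}\label{e:coarse}
\dim\{mQ^v:m\in\M\}\ge2d\qquad\text{for each non-zero }v\in\R^d,
\end{equation}
where $mQ^v$ is the pointwise product. This condition does not involve $c$ or
$\gamma$.

\begin{theorem}\label{t:main}
Suppose that (A0) and \eqref{e:par} hold, and that the recursion \eqref{e:Q} is
trained with the supervised policy.

\pt{(i)} If $B<\infty$, there is a constant $B_\Theta$, independent of $\kappa_0$,
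such that $\limsup_n\|\theta_n\|\le B_\Theta$ a.s., for every initial condition.

\pt{(ii)} Under (A1) and (A2) there is $B_0<\infty$ such that the following holds
a.s., for every $B\in[B_0,\infty]$ and every initial condition. There are finitely
many stages, the estimates converge to a solution $\theta^*$ of the projected
Bellman equation \eqref{e:PBE}, and
\[
\|\theta_n-\theta^*\|+\|\phi_n-\phi^{\theta^*}\|=O(\sqrt{\alpha_n}\,\log n).
\]

\pt{(iii)} If the basis is coarse, then (A1) and (A2) hold for every cost function
outside a closed subset of $\R^\Z$ of Lebesgue measure zero.
\end{theorem}

The choice $B=\infty$ is allowed in (ii), so that $B_0$ need not be known. A finite
cap serves only to retain stability when (A1) or (A2) fails. With $\alpha_n=g/n$,
the rate is $O(n^{-1/2}\log n)$ for every $g>0$.

The reasoning behind (ii) is as follows. Under (A1), a $\delta$-path with small
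$\delta$ is an exact solution to \eqref{e:control}. Some itinerary therefore leads
close to $\tb$. Some gain makes $(\tb,\tb)$ exponentially stable for the ODE
associated with \eqref{e:hold}. Once the step-size is small, a stage that draws
this plan never ends. Conversely, the tests \eqref{e:test} force convergence in any
stage that never ends. The details are in the Appendix.

Coarseness is easy to verify.

\begin{proposition}\label{t:coarse}
The basis is coarse under either of the following conditions.
\pt{(i)} Any $d$ of the vectors $\{\psi(z):z\in\Z\}$ are linearly independent, and
$3d\le|\X|(|\U|-1)+1$.
\pt{(ii)} $|\U|\ge2$, every deterministic stationary policy is uni-chain, and for
each $v\ne0$ there are at least $2d$ states $x$ at which $Q^v(x,\,\cdot\,)$ is not
identically zero.
\end{proposition}

The independence condition in (i) holds for Lebesgue almost every basis. The
support condition in (ii) holds for binning when each bin meets at least $2d$
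states.

\begin{proof}
In (i), $Q^v$ vanishes at no more than $d-1$ points of $\Z$. The kernel of
$m\mapsto mQ^v$ then has dimension at most $d-1$, and \eqref{e:coarse} follows from
Lemma~\ref{t:pi}~(ii).

In (ii), let $\X_1$ be the set of states in question. For $x\in\X_1$ choose $u_x$
with $Q^v(x,u_x)\ne0$, and choose a deterministic policy $\sigma$ with
$\sigma(x)\ne u_x$ on $\X_1$. It is enough to show that the values
$w(x)=m(x,u_x)$, $x\in\X_1$, can be prescribed freely for $m\in\M$. Place the rest
of the mass on the graph of $\sigma$, and write $w'(x)=m(x,\sigma(x))$. The balance
equations defining $\M$ become
\[
w'(I-P_\sigma)=\sum_{x\in\X_1}w(x)\bigl[P_{u_x}(x,\,\cdot\,)-\mathbf 1_{\{x\}}\bigr].
\]
The right side sums to zero and $P_\sigma$ is uni-chain, so there is a solution.
Adding a multiple of the invariant pmf of $P_\sigma$ to $w'$ makes the total mass
of $m$ zero.
\end{proof}

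\subsection{Implications for an arbitrary basis}

Assumption (A1) supplies an arbitrarily small push. A bonus can supply it instead.
Fix any $\bar\xi>0$, and replace $c$ in \eqref{e:Q} by $c+\xi_n\tr\psi$, with
$\|\xi_n\|\le\bar\xi$. The supervised policy is amended as follows. During
recovery, $\xi_n=0$. Each entry of an itinerary also specifies a value of $\xi$.
While holding, $\phi_n=\phi^{\theta_n}$, the gain $K$ is a $d\times d$ matrix, and
$\xi_n$ is the projection of $K(a_n-\theta_n)$ onto the ball of radius $\bar\xi$.

\begin{theorem}\label{t:bonus}
Suppose that (A0) and \eqref{e:par} hold. For every cost function outside a closed
set of Lebesgue measure zero, and every $\bar\xi>0$, the conclusions of
Thm.~\ref{t:main}~(i) and (ii) hold for the amended algorithm. The limit solves
\eqref{e:PBE} for the original cost $c$, and $\xi_n=O(\sqrt{\alpha_n}\log n)$ a.s.
\end{theorem}

\section{Conclusions and Open Questions}

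For a coarse basis and a typical cost, the selection of actions is enough to make
Q-learning converge. Three questions remain.

\head{1.} Can the random search be replaced by a rule that is efficient for a
useful class of models? The proof of Prop.~\ref{t:trap} does not bound the length
of a path to $\tb$.

\head{2.} Is there a model and basis for which no training policy gives
convergence? By Thm.~\ref{t:main}, any example satisfying (A0) must violate (A1) or
(A2).

\head{3.} The root $\tb$ is distinguished by being accessible from everywhere. It
is not known whether its greedy policy enjoys any performance guarantee.

\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Convergence with Optimism}

\subsection{Drift for the tamed Gibbs policy}\label{s:drift}

\begin{proof}[Proof of Lemma~\ref{t:drift}]
The derivative of $\kappa_\theta\theta$ is $O(1/(1+\|\theta\|))$. This gives the
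bound on $\phi^\theta-\phi^{\theta'}$ when
$\|\theta-\theta'\|\le\frac12(1+\|\theta\|)$. Otherwise the bound holds because
$\Pi$ is bounded. Lipschitz continuity of $\barf$ follows from \eqref{e:Lip}.

Let $\|\theta\|\ge1$. Take expectations in steady state under $\phi^\theta$, and
put $q=\E[Q^\theta(X_0,U_0)^2]^{1/2}$, so that $q\ge\sqrt{\delta_\psi}\|\theta\|$.
Let $\bar Q(x)$ be the mean of $Q^\theta(x,\,\cdot\,)$ under the Gibbs pmf in
\eqref{e:Gibbs}. Jensen's inequality gives
$(1-\varepsilon)\E[\bar Q(X_0)^2]\le q^2$. From \eqref{e:soft} and \eqref{e:par},
\[
|\bar Q(x)-\uQ^\theta(x)|\le\kappa_0^{-1}\|\theta\|\log|\U|\le\tfrac12\eta q .
\]
Hence $\E[\uQ^\theta(X_1)^2]^{1/2}\le q/\sqrt{1-\varepsilon}+\frac12\eta q$. By the
Cauchy--Schwarz inequality,
\[
\theta\tr\barf(\theta)\le
q\Bigl(\|c\|_\infty+\frac{\gamma q}{\sqrt{1-\varepsilon}}+\tfrac12\eta q-q\Bigr)
=q\bigl(\|c\|_\infty-\tfrac12\eta q\bigr).
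\]
For $\|\theta\|\ge b_0$ this is at most $-\frac14\eta q^2\le-\beta\|\theta\|^2$.
\end{proof}

\subsection{Averaging}

The steps of the supervised policy begin at random times, so we need an ODE
approximation that holds on all late intervals at once. It is obtained from
Poisson's equation, as in \cite{benmetpri90}.

Denote $\Phi_{n+1}=(X_n,U_n,X_{n+1})$ and $\omega_n=\sqrt{\alpha_n\log n}$. Let
$\varpi_\phi(x,u,x')=\pi_\phi(x,u)P_u(x,x')$. For a function $F(y,\Phi)$, write
$\bar F(y,\phi)=\sum_\Phi\varpi_\phi(\Phi)F(y,\Phi)$.

\begin{lemma}\label{t:avg}
For any training policy there is an event of probability one on which the
following holds. Let $F$ be globally Lipschitz in $y$, and let $T,L_0>0$. Then
there is a constant $C$, not depending on the sample path, and a finite index
$s_0$, with the following property. Suppose that $s_0\le s\le n$,
$\tau_n-\tau_s\le T$, and
\[
y_{j+1}=y_j+\alpha_{j+1}F(y_j,\Phi_{j+1})\quad(s\le j<n),\qquad
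\|\phi_{j+1}-\phi_j\|\le L_0\alpha_{j+1}\quad(s\le j<n-1).
\]
\pt{(i)} We have
$\bigl\|y_n-y_s-\sum_{j=s}^{n-1}\alpha_{j+1}\bar F(y_j,\phi_j)\bigr\|\le C\omega_s(1+\|y_s\|)$.
\pt{(ii)} Suppose also that $\bar F(y_j,\phi_j)=F_0(y_j)$ for $s\le j<n$, with $F_0$
globally Lipschitz. Let $y(\,\cdot\,)$ solve $\ddt y=F_0(y)$ with $y(0)=y_s$. Then
$\|y_n-y(\tau_n-\tau_s)\|\le C\omega_s(1+\|y_s\|)$, where $C$ now depends on $F_0$
as well.
\end{lemma}

\begin{proof}
Fix a triple $\Phi=(x,u,x')$, and let
$p_\phi=\phi(u\mid x)P_u(x,x')\mathbf 1_{\{x\}}$, a function on $\X$. The function
$h_\phi=(I-P_\phi+\mathbf1\mu_\phi)^{-1}p_\phi$ is bounded and Lipschitz in
$\phi\in\Pi$, and solves $h_\phi-P_\phi h_\phi=p_\phi-\varpi_\phi(\Phi)$. Therefore
\[
\mathbf1\{\Phi_{j+1}=\Phi\}-\varpi_{\phi_j}(\Phi)
=M_{j+1}+h_{\phi_j}(X_j)-h_{\phi_j}(X_{j+1}),
\]
where
\[
M_{j+1}=\mathbf1\{\Phi_{j+1}=\Phi\}-p_{\phi_j}(X_j)
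+h_{\phi_j}(X_{j+1})-P_{\phi_j}h_{\phi_j}(X_j)
\]
is a martingale difference sequence, bounded by a constant $b$.

We may take $T$ to be an integer. When $\tau_n-\tau_s\le T$ we have
$\sum_{j=s}^{n-1}\alpha_{j+1}^2\le T\alpha_s$. By the maximal form of the
Azuma--Hoeffding inequality, the bound
\[
\max_{n:\,\tau_n-\tau_s\le T}\Bigl|\sum_{j=s}^{n-1}\alpha_{j+1}M_{j+1}\Bigr|
\le2b\sqrt T\,\omega_s
\]
fails with probability at most $2s^{-2}$. The event in the lemma is that, for each
$T$ and $\Phi$, this bound holds for all large $s$. It has probability one by the
Borel--Cantelli lemma. The rest of the proof is pathwise.

Since $\alpha_j$ is decreasing, summation by parts bounds the contribution of the
terms involving $h$ by a constant times $\alpha_s(1+L_0T)$. Consequently,
\begin{equation}\label{e:occ}
\max_{s\le i\le n}\Bigl|\sum_{j=s}^{i-1}\alpha_{j+1}
\bigl[\mathbf1\{\Phi_{j+1}=\Phi\}-\varpi_{\phi_j}(\Phi)\bigr]\Bigr|\le C\omega_s .
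\end{equation}
By the discrete Gr\"onwall inequality, the supremum and the total variation of
$\{F(y_j,\Phi):s\le j\le n\}$ are at most $C(1+\|y_s\|)$. Multiply the terms in
\eqref{e:occ} by $F(y_j,\Phi)$, sum by parts, and then sum over $\Phi$. This gives
(i).

The samples $y(\tau_j-\tau_s)$ satisfy the Euler recursion for $F_0$ with
accumulated error at most $C\alpha_s(1+\|y_s\|)$. Part (ii) follows from (i) and
another application of Gr\"onwall's inequality.
\end{proof}

We work on this event from now on. The condition on $\phi_{j+1}-\phi_j$ holds in
each step of a stage. During recovery it follows from Lemma~\ref{t:drift}, because
$\|\theta_{j+1}-\theta_j\|\le C\alpha_{j+1}(1+\|\theta_j\|)$. On each leg of an
itinerary the policy is constant. While holding, the policy is Lipschitz in
$(\theta_j,a_j)$, and the tests \eqref{e:test} keep this pair bounded. In each case
the lemma applies up to and including the index at which the step or leg ends.

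\subsection{The three steps}

\begin{lemma}[Recover]\label{t:recover}
There is a constant $C_0$, depending only on $\beta$ and $b_0$, such that any
recovery step beginning at a sufficiently large index $s$ satisfies
\[
\|\theta_n\|\le C_0\bigl(1+e^{-\beta(\tau_n-\tau_s)/4}\|\theta_s\|\bigr).
\]
In particular, it ends with $\|\theta_n\|\le b_1:=C_0(1+4/\beta)$.
\end{lemma}

\begin{proof}
Let $n_0=s$, and let $n_{j+1}$ be the first index with
$\tau_{n_{j+1}}-\tau_{n_j}\ge1$. These increments are at most $2$ when $s$ is
large. For indices $n\in[n_j,n_{j+1}]$ within the step, Lemmas~\ref{t:drift}
and~\ref{t:avg}~(ii) give
\[
\|\theta_n\|\le e^{-\beta(\tau_n-\tau_{n_j})}\|\theta_{n_j}\|+b_0
+C\omega_{n_j}(1+\|\theta_{n_j}\|).
\]
Take $s$ so large that $C\omega_n\le e^{-\beta/2}-e^{-\beta}$ for $n\ge s$. Then
\[
\|\theta_{n_{j+1}}\|\le e^{-\beta/2}\|\theta_{n_j}\|+b_0+1,\qquad
\|\theta_n\|\le2\|\theta_{n_j}\|+b_0+1 .
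\]
The first claim follows on iterating, since $\tau_n-\tau_s\le2(j+1)$. The second
follows from the duration of the step and the bound $te^{-\beta t/4}\le4/\beta$.
\end{proof}

\begin{lemma}[Steer]\label{t:steer}
Suppose that (A1) holds, and let $r>0$. There is a constant $B_1$, a finite set of
itineraries from the countable family, and a measurable assignment of one of them
to each $\theta$ with $\|\theta\|\le b_1$, such that the following holds when
$B\ge B_1$. If steering begins at a sufficiently large index $s$, with
$\|\theta_s\|\le b_1$ and with the itinerary assigned to $\theta_s$, then the step
runs to completion and ends within distance $r$ of $\tb$.
\end{lemma}

\begin{proof}
By Lemma~\ref{t:pi}~(ii) and compactness of $\Pi_\lambda$, there is $\delta>0$ such
that $\pi_\phi+m$ is the invariant pmf of a policy in $\Pi^\circ$ whenever
$\phi\in\Pi_\lambda$, $m\in\M$ and $\|m\|\le\delta/\delta_0$.

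Given $\theta$, take a $\delta$-path from $\theta$ to $\tb$, using
Thm.~\ref{t:reach}. Let $e_t=\ddt y_t-f(y_t,\phi_t)$, and let $m_t\in\M$ be the
solution to $H(y_t)m_t=e_t$ of least norm. It is piecewise continuous, since $H$ is
continuous and maps $\M$ onto $\R^d$. By (A1), $\|m_t\|\le\delta/\delta_0$. Hence
$\pi_{\phi_t}+m_t=\pi_{\tilde\phi_t}$ for a piecewise continuous
$\tilde\phi_t\in\Pi$, and
\[
\ddt y_t=H(y_t)(\pi_{\phi_t}+m_t)=f(y_t,\tilde\phi_t).
\]

Approximate $\tilde\phi$ in $L_1$ by a piecewise constant input. By \eqref{e:Lip}
and Gr\"onwall's inequality, some itinerary in the countable family carries the
solution of \eqref{e:control} from $\theta$ to distance less than $r/2$ from $\tb$.
The same itinerary does so from an open neighborhood of $\theta$. Finitely many
such neighborhoods cover the ball of radius $b_1$. Assign to each point the
itinerary of the first neighborhood containing it, and let $B_1-1$ bound the norm
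of all the resulting solutions.

In the algorithm, the $i$th leg occupies an interval of $\tau$-length
$t_i+O(\alpha_s)$. Apply Lemma~\ref{t:avg}~(ii) to each leg in turn, with
$F_0=f(\,\cdot\,,\chi_i)$. For large $s$, uniformly over the finite set of
itineraries, the estimates remain within $\min(1,r/2)$ of the corresponding
solution.
\end{proof}

\begin{lemma}[Hold]\label{t:hold}
Suppose that (A1) and (A2) hold. There is a gain in the countable family, and a
constant $r>0$, such that the following holds when $B\ge\|\tb\|+1$. If holding
begins with this gain at a sufficiently large index $s$, and
$\|\theta_s-\tb\|\le r$, then it never ends.
\end{lemma}

\begin{proof}
\head{1. Choice of gain.} Put $y=(\theta,a)$ and $y^\bullet=(\tb,\tb)$. The
projection in \eqref{e:hold} is inactive near $y^\bullet$, since
$\phi^\theta\in\Pi_\lambda$. There the associated ODE is
\begin{equation}\label{e:holdODE}
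\ddt\theta=f\bigl(\theta,\phi^\theta+K(a-\theta)\bigr),\qquad\ddt a=G(a-\theta).
\end{equation}
For any gain, $y^\bullet$ is an equilibrium, and by (A2) the vector field is $C^1$
nearby.

Let $A$ be the Jacobian of $\barf$ at $\tb$. Let $\Gamma\colon\mathcal T\to\R^d$ be
the derivative of $f(\tb,\,\cdot\,)$ at $\phi^{\tb}$. It is onto, by (A1) and
Lemma~\ref{t:pi}~(ii). The linearization of \eqref{e:holdODE} has matrix
\[
\begin{bmatrix}A-\Gamma K&\Gamma K\\-G&G\end{bmatrix}.
\]
Fix $k>2/g$. Take $G=k^2A^{-1}$, and choose $K$ so that $\Gamma K=A+G+2kI$. The
four blocks commute, so the characteristic polynomial is
\[
\det\bigl(\zeta^2I+\zeta(\Gamma K-A-G)+AG\bigr)=(\zeta+k)^{2d}.
\]
Replace this gain by a nearby one from the countable family, for which every
eigenvalue has real part less than $-2/g$. There are then $r_1>0$ and $C_1\ge1$
such that solutions of \eqref{e:holdODE} satisfy
\begin{equation}\label{e:exp}
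\|y(t)-y^\bullet\|\le C_1e^{-2t/g}\|y(0)-y^\bullet\|
\qquad\text{whenever }\|y(0)-y^\bullet\|\le r_1,
\end{equation}
and remain in the region where the projection is inactive.

\head{2. The recursion.} Choose $T$ with $4C_1e^{-T/g}\le1$, and choose $r>0$ with
$4r\le r_1$ and $24C_1r\le1$. Until a test fails, $y_n=(\theta_n,a_n)$ stays in a
fixed ball. We may alter the vector field outside a larger ball so that it is
globally Lipschitz. Lemma~\ref{t:avg}~(ii) then bounds the error of the ODE
approximation by $C_2\omega_i$, on any interval of $\tau$-length at most $T+1$
beginning at an index $i\ge s$. Set $C_3=4C_2e^{(T+1)/g}$ and
\[
\sigma_n=2re^{-(\tau_n-\tau_s)/g}+C_3\omega_n .
\]
Take $s$ so large that for all $n\ge s$ we have $\alpha_n\le1$,
$C_3\omega_n\le2r$ and $6C_1C_3\omega_n\le\ell_n$. In particular,
$\sigma_n\le4r\le r_1$.

Since $\rho\le1$,
\begin{equation}\label{e:tau}
e^{-(\tau_n-\tau_i)/g}\le\frac{i+1}{n+1}\le\frac{2i}{n},\qquad 2\le i\le n.
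\end{equation}
Also $\omega_i/\omega_n\le n/i$. With $t=\tau_n-\tau_i$, it follows that
$\omega_i\le2e^{t/g}\omega_n$ and $\sigma_i\le2e^{t/g}\sigma_n$.

Let $n_0=s$, and let $n_{j+1}$ be the first index with
$\tau_{n_{j+1}}-\tau_{n_j}\ge T$. We show by induction that no test has failed by
index $n_j$, and that $\|y_{n_j}-y^\bullet\|\le\sigma_{n_j}$. This is true for
$j=0$. Suppose it is true for $j$, that $n_j<n\le n_{j+1}$, and that no test has
failed before index $n$. With $t=\tau_n-\tau_{n_j}$, the bound \eqref{e:exp} gives
\begin{equation}\label{e:ind}
\|y_n-y^\bullet\|\le C_1e^{-2t/g}\sigma_{n_j}+C_2\omega_{n_j}
\le\bigl(2C_1e^{-t/g}+\tfrac12\bigr)\sigma_n .
\end{equation}
The right side is at most $3C_1\sigma_n\le\frac12$, so the first two tests in
\eqref{e:test} are passed at index $n$. The third is passed because
\[
\|a_n-\theta_n\|\le6C_1\sigma_n\le e^{-(\tau_n-\tau_s)/g}+\ell_n .
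\]
At $n=n_{j+1}$ we have $t\ge T$, and the right side of \eqref{e:ind} is at most
$\sigma_n$. This completes the induction.
\end{proof}

\subsection{Almost every cost}

\begin{lemma}\label{t:genA2}
Under (A0) and \eqref{e:par}, assumption (A2) holds for all $c$ outside a closed
null set.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the union of the hyperplanes
$\{\theta:Q^\theta(x,u)=Q^\theta(x,u')\}$, over all $x,u,u'$ with
$\psi(x,u)\ne\psi(x,u')$. Off $\mathcal H$, the function $\uQ^\theta$ is locally
linear in $\theta$, and $\barf$ is $C^1$ in $(\theta,c)$. Let $\mathcal N$ be the
set of costs having a root in $\mathcal H$, or a root off $\mathcal H$ with
singular Jacobian. Roots satisfy $\|\theta\|\le b_0$, and $b_0$ is continuous in
$c$, so $\mathcal N$ is closed.

Fix $c$. The policy \eqref{e:Gibbs} does not depend on the cost. Hence the vector
field for the cost $c+\xi\tr\psi$ is
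\[
R_{\phi^\theta}\bigl(\xi-\Xi(\theta)\bigr),\qquad\text{where}\quad
\Xi(\theta)=-R_{\phi^\theta}^{-1}\barf(\theta).
\]
Its roots are the solutions to $\Xi(\theta)=\xi$. At a root off $\mathcal H$, its
Jacobian is $-R_{\phi^\theta}\partial\Xi(\theta)$. Thus $c+\xi\tr\psi\in\mathcal N$
only if $\xi\in\Xi(\mathcal H)$, or $\xi$ is a critical value of $\Xi$ off
$\mathcal H$. The first set is null because $\Xi$ is locally Lipschitz. The second
is null by Sard's theorem for $C^1$ maps between spaces of equal dimension. So
$\mathcal N$ meets each translate of the span of the basis in a $d$-dimensional
null set, and Fubini's theorem completes the proof.
\end{proof}

The next proof uses three facts about semi-algebraic sets \cite[Ch.~4]{dri98}. If a
semi-algebraic map has image of dimension at most $i$, and fibers of dimension at
most $j$, then its domain has dimension at most $i+j$. Projection and closure
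preserve semi-algebraicity and do not increase dimension. A semi-algebraic subset
of $\R^N$ of dimension less than $N$ is null.

\begin{lemma}\label{t:genA1}
If the basis is coarse, then (A1) holds for all $c$ outside a closed null set.
\end{lemma}

\begin{proof}
Write the Bellman error as the vector $c+\BE_0(\theta)\in\R^\Z$, where $\BE_0$ is
piecewise linear. Fix a basis $\{m_i\}$ of $\M$. For each set $I$ of $2d$ indices,
let $\Lambda_I(v)$ be the $2d\times|\Z|$ matrix with rows $m_iQ^v$, $i\in I$. By
\eqref{e:coarse}, for each unit vector $v$ at least one of these matrices has rank
$2d$. Consider the semi-algebraic set
\[
\Sigma_I=\bigl\{(\theta,v,c):\ \|v\|=1,\ \operatorname{rank}\Lambda_I(v)=2d,\
\Lambda_I(v)[c+\BE_0(\theta)]=0\bigr\}.
\]
The pair $(\theta,v)$ ranges over a set of dimension at most $2d-1$. For each pair,
the admissible costs form an affine space of dimension $|\Z|-2d$. Hence
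$\dim\Sigma_I\le|\Z|-1$. The closure $\mathcal N_I$ of its projection onto the cost
coordinate is therefore a closed null set.

Suppose that (A1) fails for $c$. Then there are parameters $\theta^j$ and unit
vectors $v^j$ such that the linear functionals $m\mapsto(v^j)\tr H(\theta^j)m$ tend
to zero on $\M$. Pass to a subsequence with $v^j\to v$, and choose $I$ so that
$\Lambda_I(v)$ has rank $2d$. The entries of
\[
e^j:=\Lambda_I(v^j)[c+\BE_0(\theta^j)]
\]
are $(v^j)\tr H(\theta^j)m_i$, $i\in I$, so $e^j\to0$. For large $j$ the matrices
$\Lambda_I(v^j)$ have rank $2d$, with uniformly bounded right inverses
$\Lambda_I(v^j)^+$. Set $c^j=c-\Lambda_I(v^j)^+e^j$. Then
$(\theta^j,v^j,c^j)\in\Sigma_I$ and $c^j\to c$, whether or not $\{\theta^j\}$ is
bounded. Hence $c$ lies in the finite union $\bigcup_I\mathcal N_I$.
\end{proof}

\subsection{Proof of Thms.~\ref{t:main} and \ref{t:bonus}}

Recovery and steering have finite duration. Hence either the last stage holds
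forever, or there are infinitely many stages, whose initial indices tend to
infinity.

\begin{proof}[Proof of Thm.~\ref{t:main}]
\head{Part (i).} If the last stage holds forever, then $\|\theta_n\|\le B$ for all
large $n$. Otherwise, consider a stage that begins late. It ends either immediately
after recovery, or one iteration after an index with $\|\theta_n\|\le B$. By
Lemma~\ref{t:recover}, the next stage begins with norm at most $b_2=\max(b_1,B+1)$.
The same lemma bounds the estimates by $C_0(1+b_2)$ during its recovery step, and
they are bounded by $b_2$ in the other two steps. These constants do not depend on
$\kappa_0$.

\head{Part (ii): the search ends.} Take the gain and the constant $r$ from
Lemma~\ref{t:hold}. Apply Lemma~\ref{t:steer} with this $r$, and set
$B_0=\max(B_1,\|\tb\|+1)$. Extend the assignment of itineraries to $\R^d$ by using
any one of them outside the ball of radius $b_1$.

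Call a draw \emph{good} if it yields this gain, together with the itinerary
assigned to the current estimate. Only finitely many plans are involved, so the
conditional probability of a good draw, given the past, is bounded below by a
positive constant. By the conditional Borel--Cantelli lemma, there are a.s.\
infinitely many good draws on the event that there are infinitely many stages. But
Lemmas~\ref{t:recover}, \ref{t:steer} and \ref{t:hold} show that a sufficiently
late stage with a good draw never ends. So the number of stages is a.s.\ finite.

\head{Part (ii): convergence.} Consider the last stage, whose draw need not be
good. The tests \eqref{e:test} hold for all large $n$. Hence $\{\theta_n\}$ is
bounded, and by \eqref{e:tau},
\[
\|a_n-\theta_n\|=O(1/n)+\ell_n=O(\ell_n).
\]
The projection in \eqref{e:hold} is non-expansive and fixes $\phi^{\theta_n}$, so
$\|\phi_n-\phi^{\theta_n}\|=O(\ell_n)$.

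Let $n'$ be the first index with $\tau_{n'}-\tau_n\ge1$. The sequence $\ell_n$ is
eventually decreasing. The recursion for $a_j$ thus gives $a_j-a_n=O(\ell_n)$,
uniformly for $n\le j\le n'$. It follows that $\theta_j-\theta_n=O(\ell_n)$, and
then that $f(\theta_j,\phi_j)=\barf(\theta_n)+O(\ell_n)$. By
Lemma~\ref{t:avg}~(i),
\[
(\tau_{n'}-\tau_n)\barf(\theta_n)=\theta_{n'}-\theta_n+O(\ell_n)=O(\ell_n).
\]
Thus $\barf(\theta_n)=O(\ell_n)$, and every limit point of $\{\theta_n\}$ is a root.

The roots form a compact set and are isolated by (A2), so there are finitely many.
Since $\theta_{n+1}-\theta_n\to0$, the estimates converge to one of them,
$\theta^*$. The Jacobian at $\theta^*$ is invertible, so
$\|\theta_n-\theta^*\|=O(\|\barf(\theta_n)\|)=O(\ell_n)$. The bound on
$\phi_n-\phi^{\theta^*}$ follows from Lemma~\ref{t:drift}.

\head{Part (iii)} follows from Lemmas~\ref{t:genA2} and~\ref{t:genA1}.
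\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:bonus}]
By Lemma~\ref{t:genA2} we may assume (A2). With a bonus, the mean update is
$f(\theta,\phi)+R_\phi\xi$. Lemma~\ref{t:avg} applies as before, because $\xi_n$ is
constant on each leg and Lipschitz in $(\theta_n,a_n)$ while holding. Recovery is
unchanged.

Assumption (A1) was used in two places. In Lemma~\ref{t:steer} it served to realize
the error $e_t$ of a $\delta$-path. We now take $\delta=\delta_\psi\bar\xi$, keep
the input $\phi_t$, and set $\xi_t=R_{\phi_t}^{-1}e_t$, which has norm less than
$\bar\xi$. In Lemma~\ref{t:hold} it served to show that $\Gamma$ is onto. The first
equation in \eqref{e:holdODE} is now
$\ddt\theta=\barf(\theta)+R_{\phi^\theta}K(a-\theta)$, so $\Gamma$ is the
invertible matrix $R_{\phi^{\tb}}$.

Both lemmas therefore remain valid, and the search ends as before. In the last
stage $\xi_n=O(\|a_n-\theta_n\|)=O(\ell_n)$. The mean update for $n\le j\le n'$ is
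again $\barf(\theta_n)+O(\ell_n)$, and convergence follows as in the proof of
Thm.~\ref{t:main}.
\end{proof}

\end{document}
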